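# $k$-sum network flows without parametric search

Claude

*Autonomous unpublished manuscript*

**Abstract** Puerto, Rodríguez-Chía and Tamir proved that the continuous $k$-sum minimum cost flow problem on $n$ nodes and $m$ arcs is solvable in $O((m\log n)^2(m+n\log n)^2)$ time, by applying Megiddo's parametric search to a minimum cost flow algorithm. We give an elementary proof of this theorem. We run ternary search on a convex function of one variable and round each new endpoint along a linear piece of the function. By a pigeonhole argument, whenever the problem is feasible and bounded, the search reaches the exact optimum after $O(m^2\log m)$ ordinary minimum cost flow computations. Neither duality nor parametric search is needed, and the flow solver is a black box. The resulting time bound is $O(m^3\log^2 n\,(m+n\log n))$.

**Mathematics Subject Classification** 90C05 · 90C27 · 90C35

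## 1 Introduction

In $k$-sum optimization, named by Gupta and Punnen [6], a solution is charged for its $k$ largest cost components. Punnen [15] showed that the linear programming version is polynomially solvable. Bertsimas and Sim [3] met the same objective in robust optimization. For network flows they reduced it to minimizing a convex function $Z$ of one variable, each value of which is a minimum cost flow problem, and they approximated the minimum by binary search. They left open the existence of an exact strongly polynomial algorithm.

That question motivated the work of Puerto, Rodríguez-Chía and Tamir [14], whose Theorem 3.2 answers it with the bound $O((m\log n)^2(m+n\log n)^2)$. This is the theorem that we reprove. Their proof delegates the minimization of $Z$ to Megiddo's parametric search [9], as does the general method of Norton, Plotkin and Tardos [11] for linear programs with a few extra variables. On that route a strongly polynomial flow algorithm is executed on symbolic capacities. One must know that all its intermediate quantities remain affine in the parameter, and each of its comparisons must be resolved by a further procedure that locates the unknown minimizer.

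We show that an ordinary interval search is enough, provided that its endpoints are rounded. The reason is short. The distance from a rounded endpoint to the minimizer is a quotient of two signed sums of $O(m)$ fixed numbers. Such quotients have only $O(m^2)$ orders of magnitude in base $m$. The distance shrinks geometrically, so it must reach zero in $O(m^2\log m)$ steps. Table 1 compares the two proofs.

**Table 1** Ingredients of the two proofs

| Step | Proof in [14] | This paper |
|---|---|---|
| Reformulation | Total unimodularity and duality | One inequality |
| Convexity of $Z$ | A second dual program | Partial minimization |
| Exact minimization of $Z$ | Parametric search, cited | Ternary search and a count, proved here |
| Flow solver | Simulated on symbolic input | Called on numerical input |
| Time | $O(m^2\log^2 n\,(m+n\log n)^2)$ | $O(m^3\log^2 n\,(m+n\log n))$ |

Several ingredients are known. The reformulation appears in Ogryczak and Tamir [12] and in [3], and the convexity of $Z$ and its evaluation by arc duplication are in [3]. Spanning tree solutions and their ranges of validity are textbook material [1]. Ahuja et al. [2] use binary search for a related flow problem with one extra variable, with a number of steps that depends on the size of the data.

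Our count is a variant of a lemma of Goemans on geometrically decreasing signed sums. Radzik [16] and Dadush et al. [4] use that lemma to analyze Newton's method as an alternative to parametric search, and Jüttner and Szabó [7] use it for balanced submodular flows. These are the closest precedents that we know. We prove the variant with the classical distinct subset sums argument [5]; see Kane, Lovett and Moran [8] for a similar use of the pigeonhole principle. Our contribution is the observation that this count makes a rounded interval search strongly polynomial.

Section 2 recalls the reformulation, and Sect. 3 proves the theorem. Section 4 extends the argument to other integer constraint matrices. The last section comments on the scope of the method.

## 2 A reformulation of the $k$-sum problem

Given $c,d\in\mathbb R^m$, an integer $k$ with $1\le k\le m$, and a set $X\subseteq\mathbb R^m$, the $k$-sum problem is

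$$\min_{x\in X}F(x),\qquad F(x)=cx+\max_{|S|=k}\ \sum_{j\in S}d_jx_j. \tag{1}$$

We assume that $X$ is nonempty and that $F$ is bounded below on $X$; Remark 3.1 explains how to test this for flows. No sign conditions are imposed on $c$ or $d$. Put

$$f(x,r)=kr+cx+\sum_{j=1}^m\max\{d_jx_j-r,0\},\qquad Z(r)=\inf_{x\in X}f(x,r). \tag{2}$$

**Theorem 2.1** ([3, 12, 14]) *The function $Z$ is finite, and $\inf_{\mathbb R}Z=\inf_XF$. If $r^*$ minimizes $Z$ and $x^*\in X$ satisfies $f(x^*,r^*)=Z(r^*)$, then $x^*$ solves (1). If $X$ is convex, so is $Z$.*

*Proof* For every $r$ and every set $S$ of size $k$,

$$\sum_{j\in S}d_jx_j=kr+\sum_{j\in S}(d_jx_j-r)\le kr+\sum_{j=1}^m\max\{d_jx_j-r,0\}.$$

Equality holds when $S$ indexes $k$ largest terms and $r$ is the smallest of them. Thus $F(x)=\min_r f(x,r)$, which gives the first two assertions. The last holds because $f$ is jointly convex and partial minimization over a convex set preserves convexity. □

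## 3 The $k$-sum minimum cost flow problem

Consider a directed network with $n$ nodes, $m$ arcs and incidence matrix $A$. It has no isolated nodes, loops or parallel arcs, so $n\le 2m$ and $m\le n^2$. Given supplies $b_v$ and capacities $h_j\in[0,\infty]$, let

$$X=\{x\in\mathbb R^m: Ax=b,\ 0\le x\le h\}.$$

As in [14], we use the fact that an ordinary minimum cost flow problem can be solved in strongly polynomial time $O((m\log n)(m+n\log n))$ (Orlin [13]; see also [1]). This is the only result that we quote.

The *levels* of arc $j$ are the following affine functions of $r$: the constant $0$, the constant $h_j$ if it is finite, and $r/d_j$ if $d_j\neq0$. A *signed sum* of a list is a linear combination of its members with coefficients in $\{-1,0,1\}$. We call a real number *critical* if it is the root of a nonconstant signed sum of the functions

$$b_v,\qquad h_j\ \ (h_j<\infty),\qquad r/d_j\ \ (d_j\ne0),\qquad r. \tag{3}$$

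After padding with zeros, this list has $N=n+2m+1$ members. Note that $3\le N=O(m)$.

### 3.1 Rounding to critical numbers

**Lemma 3.1** *Given $t\in\mathbb R$, one minimum cost flow computation and $O(m^2)$ further operations yield $Z(t)$, a flow attaining it, and numbers $t^-\le t\le t^+$, each critical or infinite, such that $Z$ is affine between $t^-$ and $t^+$.*

*Proof* In $f(\cdot,t)$ the cost of each arc is convex, with at most two linear pieces. Replacing the arc by one parallel arc per piece gives an ordinary minimum cost flow problem, which has an optimum because $Z(t)$ is finite. Let $x$ be the resulting minimizer of $f(\cdot,t)$ on $X$.

Call arc $j$ *pinned* if $x_j$ equals the value at $t$ of one of its levels, and *free* otherwise. Suppose that the free arcs contain a cycle, ignoring directions. A small push around it in either direction is feasible and changes $f(\cdot,t)$ linearly, so by optimality it does not change it at all. Push in a direction that decreases the flow on some arc, until another arc becomes pinned. After at most $m$ pushes, each taking $O(m)$ time, the free arcs form a forest. Extend it to a maximal forest $T$.

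For $j\notin T$, let $x_j(r)$ be a level at which $j$ is pinned. The equations $Ax(r)=b$ then determine $x_j(r)$ for $j\in T$, and $x(t)=x$. Summing these equations over one side of the fundamental cut of $j\in T$ expresses $x_j(r)$ as a signed sum of the $b_v$ and the $x_i(r)$ with $i\notin T$. Consequently each of the at most $3m$ affine functions

$$x_j(r),\qquad h_j-x_j(r)\ \ (h_j<\infty),\qquad d_jx_j(r)-r \tag{4}$$

is a multiple of a signed sum of (3). They can all be computed in $O(m^2)$ time. Among the roots of the nonconstant ones, let $t^-$ be the largest that is at most $t$, and $t^+$ the smallest that is at least $t$. Use $-\infty$ or $+\infty$ if there is no such root.

If $t$ is itself a root, then $t^-=t^+$ and we are done. Otherwise let $t^-<r<t^+$. Each function in (4) has the same sign (positive, zero or negative) at $r$ as at $t$. Hence $x(r)\in X$, and for all sufficiently small vectors $z$,

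$$x(r)+z\in X\iff x+z\in X,$$

$$f(x(r)+z,r)-f(x(r),r)=f(x+z,t)-f(x,t).$$

So $x(r)$ is a local minimizer of the convex function $f(\cdot,r)$ on $X$, and therefore a global one. Thus $Z(r)=f(x(r),r)$, which is affine in $r$ because the signs in (4) do not change. Since a finite convex function is continuous, this extends to the finite endpoints. □

### 3.2 Counting orders of magnitude

There may be exponentially many critical numbers, but they cannot approach any point geometrically for long.

**Lemma 3.2** *Let $\rho\in\mathbb R$. Consider a sequence of critical numbers, all different from $\rho$, in which the distance to $\rho$ is multiplied by at most $2/3$ at each step. Then the sequence has $O(N^2\log N)$ terms.*

*Proof* Define the *order* of $s>0$ to be $\lfloor\log_Ns\rfloor$. We claim that the positive signed sums of any $N$ real numbers have fewer than $8N$ different orders.

If not, taking every second order gives positive signed sums $s_1,\dots,s_{4N}$ with $s_i>Ns_{i+1}$. Since $s_i>(N-1)\sum_{j>i}s_j$, the $N^{4N}$ numbers

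$$\sum_{i=1}^{4N}e_is_i,\qquad e_i\in\{0,1,\dots,N-1\},$$

are distinct. Each is an integer combination of the $N$ given numbers with coefficients of absolute value less than $4N^2$, and there are at most $(8N^2)^N$ such combinations. Hence $N^4\le8N^2$, which is false for $N\ge3$. This proves the claim.

Now let $w\neq\rho$ be the root of a nonconstant signed sum $g$ of (3), with slope $g'$. Then

$$|w-\rho|=|g(\rho)|\,/\,|g'|.$$

The numerator is a signed sum of the $N$ values of (3) at $\rho$, and the denominator is a signed sum of their $N$ slopes. The order of a quotient is the difference of the two orders, or one less. So the distances $|w-\rho|$ have fewer than $2(8N)^2$ orders in all, and at most $1+\log_{3/2}N$ terms of the sequence can share one of them. □

### 3.3 The algorithm

All values of $Z$ and all roundings below come from Lemma 3.1.

1. Set $\ell=-1$ and $u=1$. While $\ell^-$ is finite, replace $\ell$ by $2\ell^-$. While $u^+$ is finite, replace $u$ by $2u^+$.
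2. While $\ell<u$, put $s=(2\ell+u)/3$ and $t=(\ell+2u)/3$. If $Z(s)>Z(t)$, replace $\ell$ by $\min\{s^+,u\}$. Otherwise, replace $u$ by $\max\{t^-,\ell\}$.
3. Return a flow attaining $Z(\ell)$.

**Theorem 3.1** *If the $k$-sum minimum cost flow problem is feasible and bounded, the algorithm solves it exactly with $O(m^2\log m)$ minimum cost flow computations on $n$ nodes and at most $2m$ arcs, each followed by $O(m^2)$ operations. In particular, the problem is solvable in strongly polynomial time*

$$O\big(m^3\log^2n\,(m+n\log n)\big)\subseteq O\big((m\log n)^2(m+n\log n)^2\big).$$

*Proof* The finite values of $u^+$ in Step 1 are positive and critical, and each is at least twice the previous one. Lemma 3.2 with $\rho=0$, applied to any initial segment read backwards, shows that there are $O(N^2\log N)$ of them. The same holds for $\ell^-$.

After Step 1, $Z$ is affine on $(-\infty,\ell]$ and on $[u,\infty)$. Being bounded below, it attains its minimum in $I=[\ell,u]$. Let $r^*$ be its smallest minimizer in $I$. On $I$, the convex function $Z$ is strictly decreasing up to $r^*$ and nondecreasing afterwards. In particular, $r^*$ is not interior to any subinterval of $I$ on which $Z$ is affine.

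We check that Step 2 maintains $\ell\le r^*\le u$. If $Z(s)>Z(t)$, then $s<r^*$. Since $Z$ is affine between $s$ and the new endpoint $\ell'$, we get $\ell'\le r^*$. Moreover, $s-\ell\ge(r^*-\ell)/3$, so

$$0\le r^*-\ell'\le r^*-s\le\tfrac23(r^*-\ell).$$

If $Z(s)\le Z(t)$, then $r^*<t$, and in the same way the new endpoint $u'$ satisfies $0\le u'-r^*\le\frac23(u-r^*)$.

An endpoint equal to $r^*$ is never replaced, because a replacement requires $\ell<s<r^*$ or $r^*<t<u$. A new endpoint different from $r^*$ cannot equal the opposite endpoint, so it is $s^+$ or $t^-$ and is critical. By Lemma 3.2 with $\rho=r^*$, each endpoint is therefore replaced $O(N^2\log N)$ times. Step 2 ends with $\ell=u=r^*$, and Step 3 returns an optimal flow by Theorem 2.1.

Since $N=O(m)$ and $\log m=O(\log n)$, Orlin's bound gives the stated time. Finally, every endpoint is $\pm1$, a critical number, or twice a critical number. For rational data, all points at which $Z$ is evaluated thus have polynomial encoding length, and so do the numbers computed in Lemma 3.1. □

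*Remark 3.1* Feasibility and boundedness can be tested within the same time. The first flow computation reveals whether $X$ is empty or $Z(t)=-\infty$. If neither occurs, then $Z$ is finite everywhere, because $|f(x,r)-f(x,t)|\le(k+m)|r-t|$. Lemma 3.1 and Step 1 need only this finiteness. Problem (1) is then unbounded exactly when $Z(\ell-1)<Z(\ell)$ or $Z(u+1)<Z(u)$ at the end of Step 1.

## 4 Extension to other polyhedra

The count of solver calls used the network only to keep the coefficients of the signed sums small. Let $X=\{x:Ax=b,\ 0\le x\le h\}$, where $A$ is now any integer $n\times m$ matrix of rank $n$.

**Proposition 4.1** *Suppose that every square subdeterminant of $A$ has absolute value at most $\Delta$, and that (1) is feasible and bounded. Then (1) can be solved with $O(m^2\log(m\Delta))$ minisum problems and a polynomial number of arithmetic operations per problem. Each minisum problem is a linear program over $A$, with some columns duplicated and with bounds on the variables.*

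*Proof* Allow signed sums to have integer coefficients of absolute value at most $\Delta$.

In Lemma 3.1, replace the cycle by a nonzero vector in the kernel of $A$, supported on the free coordinates and signed so as to have a negative entry. Replace $T$ by a basis containing the free columns. By Cramer's rule, the functions (4) are again multiples of signed sums of (3).

In Lemma 3.2, use the base $M=N\Delta$ for both the orders and the digits $e_i$. We obtain $M^{4N}$ distinct numbers with coefficients of absolute value less than $4NM\Delta=4M^2$. This gives the same contradiction, so the sequence has $O(N^2\log M)$ terms. The algorithm and its analysis are unchanged. □

## 5 Concluding remarks

Theorem 3.1 contains the flow theorem of [14], for arbitrary real costs and for finite or infinite capacities. Its bound on the number of calls holds for every exact flow solver, whatever operations that solver performs.

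We have avoided, rather than reproved, the general parametric search bounds of [14, Theorem 3.1(2)], which concern an arbitrary combinatorial algorithm for evaluating $Z$. In particular, our method does not give the $O(n\log n)$ bounds for location problems on trees that are derived from them. Nor do we claim the fastest algorithm for flows: as noted in [14], the parallel form of parametric search [10] improves the bound stated there.

## References

1. Ahuja, R.K., Magnanti, T.L., Orlin, J.B.: Network Flows: Theory, Algorithms, and Applications. Prentice Hall, Englewood Cliffs (1993)
2. Ahuja, R.K., Orlin, J.B., Sechi, G.M., Zuddas, P.: Algorithms for the simple equal flow problem. *Manag. Sci.* **45**(10), 1440–1455 (1999)
3. Bertsimas, D., Sim, M.: Robust discrete optimization and network flows. *Math. Program.* **98**, 49–71 (2003)
4. Dadush, D., Koh, Z.K., Natura, B., Végh, L.A.: An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634
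5. Erdős, P.: Problems and results in additive number theory. In: Colloque sur la Théorie des Nombres, Bruxelles 1955, pp. 127–137 (1956)
6. Gupta, S.K., Punnen, A.P.: $k$-sum optimization problems. *Oper. Res. Lett.* **9**(2), 121–126 (1990)
7. Jüttner, A., Szabó, E.: Balanced submodular flows. arXiv:2308.12404
8. Kane, D.M., Lovett, S., Moran, S.: Near-optimal linear decision trees for $k$-SUM and related problems. *J. ACM* **66**(3) (2019)
9. Megiddo, N.: Combinatorial optimization with rational objective functions. *Math. Oper. Res.* **4**, 414–424 (1979)
10. Megiddo, N.: Applying parallel computation algorithms in the design of serial algorithms. *J. ACM* **30**(4), 852–865 (1983)
11. Norton, C.H., Plotkin, S.A., Tardos, É.: Using separation algorithms in fixed dimension. *J. Algorithms* **13**(1), 79–98 (1992)
12. Ogryczak, W., Tamir, A.: Minimizing the sum of the $k$ largest functions in linear time. *Inf. Process. Lett.* **85**(3), 117–122 (2003)
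13. Orlin, J.B.: A faster strongly polynomial minimum cost flow algorithm. *Oper. Res.* **41**(2), 338–350 (1993)
14. Puerto, J., Rodríguez-Chía, A.M., Tamir, A.: Revisiting $k$-sum optimization. *Math. Program.* **165**, 579–604 (2017)
15. Punnen, A.P.: $k$-sum linear programming. *J. Oper. Res. Soc.* **43**(4), 359–363 (1992)
16. Radzik, T.: Fractional combinatorial optimization. In: Du, D.-Z., Pardalos, P.M. (eds.) Handbook of Combinatorial Optimization, vol. 1, pp. 429–478. Kluwer, Boston (1998)
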